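# A LOCAL LIMIT THEOREM IN SEVERAL DIMENSIONS FOR RAPIDLY MIXING STATIONARY SEQUENCES AND THEIR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local limit theorem is proved for bounded, aperiodic, strictly stationary sequences in $\mathbb Z^d$, $d\ge2$, under a mixing rate alone: either $\beta(n)=O(e^{-cn^\gamma})$ with $\gamma>(d-2)/2$, or $\psi(n)=O(e^{-cn^\gamma})$ with some $\gamma>0$. No Markov property, spectral gap or conditional Cramér condition is assumed. Under these conditions the finite-dimensional distributions of the empirical process converge locally.

For every $d\ge3$, an aperiodic example is constructed in which local convergence fails although $\beta(n)=O(\exp\{-(\log n)^A\})$ for every $A$. Hence no polynomial rate of $\beta$-mixing suffices in these dimensions.

---

Let $\{X_n,\ n\in\mathbb Z\}$ be a strictly stationary sequence of bounded random vectors in $\mathbb Z^d$, realized on its sequence space with the shift $T$. Put $\mathscr F_a^b=\sigma(X_k: a\le k\le b)$. We use three notions:

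1.) $\beta(n)$ is the total variation distance between the joint law of $(X_k)_{k\le0}$, $(X_k)_{k\ge n}$ and the product of their laws;

2.) $\psi(n)$ is the least number such that $|P(AB)-P(A)P(B)|\le\psi(n)P(A)P(B)$ for all $A\in\mathscr F_{-\infty}^0$, $B\in\mathscr F_n^\infty$;

3.) the sequence is *aperiodic* if for no $u\notin2\pi\mathbb Z^d$ are there a constant $\lambda$ and a measurable $\Phi$ with $|\Phi|=1$ such that
$$\Phi\circ T=\lambda e^{iu\cdot X_1}\Phi\quad\text{a.s.}\tag{1}$$

Recall that $\alpha(n)\le\beta(n)\le\varphi(n)\le\psi(n)$. Condition 3.) is the usual arithmetic condition; it excludes, for instance, $X_n\in2\mathbb Z^d$. Write
$$S(I)=\sum_{k\in I}X_k,\quad S_n=S(0,n],\quad m=EX_0,\quad \Gamma=\sum_{k\in\mathbb Z}\operatorname{Cov}(X_0,X_k),$$
and let $p_n$ be the normal density with mean $nm$ and covariance $n\Gamma$.

The leading example comes from the empirical process $Y_n(t)=\sqrt n\,(F_n(t)-t)$ of a stationary sequence $\{\xi_n\}$ of uniform variables. For $0<t_1<\dots<t_d<1$ take
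$$X_n=\big(I(\xi_n<t_1),\dots,I(\xi_n<t_d)\big).\tag{2}$$
Then $(S_n-nm)/\sqrt n=(Y_n(t_i))_{i\le d}$, and $\Gamma$ is the covariance matrix of the limiting Gaussian process $Y$ at these points.

Lu [1], improving on Yoshihara [2], obtained $Y_n\Rightarrow Y$ from a polynomial rate of $\rho$-mixing. It is now known that $\sum\rho(2^n)<\infty$ suffices [3], and so does $\alpha(n)=O(n^{-1-\theta})$ [4]. These theorems need no structure beyond mixing, but they do not give the probability of an individual table of cell frequencies.

For finite Markov chains that probability was found by Kolmogorov [5]. The later pointwise local theorems known to us rest on a Markov or transfer operator [6–9], or on an approximate Markov property with conditions on conditional laws [10]. For general $\beta$-mixing sequences the closest work is that of Berbee [11]. It concerns asymptotic translation invariance of the law of $S_n$ in total variation, which does not control single points.

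The obstacle is that mixing separates two blocks only across a gap. The sum over the gap may depend on both blocks in an arbitrary way, and it cannot be neglected at the scale of one lattice point. Theorem 1 overcomes this obstacle when the mixing is fast. It covers exponential $\beta$- or $\varphi$-mixing for $d=2,3$, and exponential $\psi$-mixing, in particular finite dependence, for every $d\ge2$. Theorem 2 shows that the obstacle is real for $d\ge3$, even at rates faster than every power of $n$.

**Theorem 1.** *Let $d\ge2$ and let $\{X_n\}$ be bounded, $\mathbb Z^d$-valued, strictly stationary and aperiodic. Suppose that, for some $c_0>0$, either*

*(i) $\beta(n)=O(e^{-c_0n^\gamma})$ with $\gamma>(d-2)/2$, or*

*(ii) $\psi(n)=O(e^{-c_0n^\gamma})$ with $\gamma>0$.*

*Then $\Gamma$ is nonsingular, and for some $c>0$*
$$\sup_{x\in\mathbb Z^d}|P\{S_n=x\}-p_n(x)|=O(n^{-d/2-c}).\tag{3}$$
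*In particular, if the sequence (2) satisfies these conditions, then $n^{d/2}P\{Y_n(t_i)=y_i,\ i\le d\}$ differs from the density of $(Y(t_i))_{i\le d}$ at $y$ by $O(n^{-c})$, uniformly over $y\in(\mathbb Z^d-nm)/\sqrt n$.*

*Proof* All the sums $D_t=S(t,t+N]$ have the law of $S_N$. So $P\{S_N=x\}$ is the mean frequency with which the path $D_t$ visits $x$. Left to itself, this path visits each point too seldom for the frequencies to even out. We therefore reweight the measure so that the terms entering the window roughly copy those leaving it. The path is then confined to a small ball, while the law of each single window hardly changes.

If $v\cdot\Gamma v=0$ with $v\ne0$, then $\operatorname{Var}(v\cdot S_n)$ is bounded, so $v\cdot(X_1-m)$ is a coboundary (Leonov [12]). This contradicts aperiodicity. Thus $\Gamma$ is nonsingular.

Below, $K$ and $c$ are positive constants which may change at each appearance. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. We write $U\prec V$ if $U=O(N^\varepsilon V)$ for every $\varepsilon>0$.

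The joint law of $p$ blocks separated by gaps of length $g$ is within $p\beta(g)$ of the product law. Splitting an interval $I$ of length at most $N$ into residue classes modulo $[N^{\varepsilon/2}]$ and applying Hoeffding's inequality, we get for large $N$
$$P\{|S(I)-|I|m|>N^\varepsilon|I|^{1/2}\}\le e^{-N^c},\qquad c=c(\varepsilon).\tag{4}$$

Put $f_n(u)=Ee^{iu\cdot S_n}$ and
$$\kappa_n(u)=\sup|E(Fe^{iu\cdot S_n}G)|,$$
where $|F|,|G|\le1$, $F$ is $\mathscr F_{-\infty}^0$-measurable and $G$ is $\mathscr F_{n+1}^\infty$-measurable. Then $|f_n|\le\kappa_n$, and $\kappa_n(u)$ is continuous in $u$ and nonincreasing in $n$. Discarding short centred end segments, as in the proof of Theorem 2 of [1], gives
$$\kappa_{n+2g}(u)\le|f_n(u)|+K(|u|\sqrt g+\beta(g)).\tag{5}$$

Let $\eta_\rho$ be a sum of $\lceil\rho^2\rceil$ independent vectors uniform on $\{-1,0,1\}^d$, independent of everything else.

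**Lemma 1.** *For each $\varepsilon>0$ there is $c>0$ such that, for $n^\varepsilon\le\rho\le n^{1/2-\varepsilon}$,*
$$\sup_x|P\{S_n+\eta_\rho=x\}-p_n(x)|=O(n^{-d/2-c}),\tag{6}$$
*and a translation of size at most $n^{1/2-\varepsilon}$ changes the law of $S_n+\eta_\rho$ by $O(n^{-c})$ in total variation. Moreover,*
$$\sup_xP\{S_n=x\}\prec n^{-d/2}\qquad(n\le N).\tag{7}$$

*Proof* Use blocks of length $[\sqrt n]$ and gaps of length $[n^{1/10}]$. The discarded terms have total variance $O(n^{3/5})$. A centred block sum has covariance $[\sqrt n]\Gamma+O(1)$ and, by (4), third absolute moment $O(n^{3/4+1/100})$. Taylor's formula gives
$$|e^{-inu\cdot m}f_n(u)-e^{-nu\cdot\Gamma u/2}|\le Kn^{-1/20}\qquad(|u|\le n^{-9/20}).\tag{8}$$

Next, for fixed $J$,
$$\kappa_{2l+2Jg}(u)\le K_J\{\kappa_l(u)^2+\beta(g)+(|u|\sqrt g)^J\}.\tag{9}$$
To see this, take $J$ intervals of length $g$, separated by gaps $g$, in the central stretch of length $2Jg$. Let $Z_1,\dots,Z_J$ be the factors $e^{iu\cdot(S(I)-gm)}$ of these intervals. In the manner of Tikhomirov [13], write
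$$\prod_jZ_j=\sum_{i=1}^J\prod_{j<i}(Z_j-1)\prod_{j>i}Z_j+\prod_j(Z_j-1).$$
The $i$-th term does not involve the $i$-th interval. Its contribution therefore splits, up to $K_J\beta(g)$, into two factors bounded by $K_J\kappa_l(u)$. The last term has mean modulus at most $K_J\{(|u|\sqrt g)^J+\beta(g)\}$. This proves (9).

Let $\delta>0$ be small and $n^{-1/2+\delta}\le|u|\le n^{-\delta}$. Take $g=\lceil|u|^{-1}\rceil$ and $l=\lceil|u|^{-2-\delta}\rceil=o(n)$. By (5) and (8), $\kappa_{3l}(u)\le K|u|^{1/10}$. A bounded number of applications of (9) now gives $f_n(u)=O(n^{-A})$ for any given $A$.

Choose $\delta$ sufficiently small in terms of $\varepsilon$ and $d$. On $[-\pi,\pi]^d$ the characteristic function of $\eta_\rho$ is $1+O(\rho^2|u|^2)$ and has modulus at most $e^{-c\rho^2|u|^2}$. Fourier inversion gives (6). The statement about translations follows from (6), (4) and the smoothness of $p_n$. Finally, (7) follows from (6) with $\rho=n^\varepsilon$, since $P\{\eta_\rho=0\}\ge c\rho^{-d}$. ∎

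**Lemma 2.** *Uniformly in $u\in[-\pi,\pi]^d$, we have $\ |u|^2\sum_{h=0}^n|f_h(u)|\le Kn^{3/4}$.*

*Proof* We first show that $\kappa_n(u)\to0$ for $u\ne0$. Otherwise there are $\delta>0$ and variables
$$\Phi_n=F_ne^{iu\cdot S(-n,0]},\qquad \Psi_n=e^{iu\cdot S(0,n]}G_n,\qquad E\Phi_n\Psi_n\ge\delta,$$
where $F_n$, $G_n$ are bounded by 1 and measurable for $\mathscr F_{-\infty}^{-n}$, $\mathscr F_{n+1}^\infty$ respectively. For $n,n'\ge p$, the product $\Phi_n\bar\Phi_{n'}$ is $\mathscr F_{-\infty}^{-p}$-measurable and $\Psi_n\bar\Psi_{n'}$ is $\mathscr F_{p+1}^\infty$-measurable.

If $\Phi_n\to0$ weakly in $L^2$, choose $p$ indices beyond $p$ with pairwise $|E\Phi_n\bar\Phi_{n'}|\le1/p$. Then
$$\delta^2\le E\Big|p^{-1}\sum\Phi_n\Psi_n\Big|^2\le2/p+K\beta(2p),$$
which is false for large $p$. Hence $\{\Phi_n\}$ has a nonzero weak limit point $\Phi$, which lies in
$$H=\bigcap_pe^{iu\cdot S(-p,0]}L^2(\mathscr F_{-\infty}^{-p}).$$
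For $\Phi'\in H$ the product $\Phi'\bar\Phi$ is measurable for the remote past, and so is constant. Thus $|\Phi|$ is constant and $H$ is one-dimensional. Since $e^{-iu\cdot X_1}\Phi\circ T\in H$, we obtain (1), a contradiction.

It follows that for every $\delta>0$ there is $K$ such that $\kappa_g(u)\le\delta$ whenever $g\ge K|u|^{-2}$. For small $u$ this comes from (5) and (8), and for the remaining $u$ from Dini's theorem.

We now use a doubling argument of Ibragimov's type [14]. For $|\lambda|=1$ put $v_n=E|\sum_{t=1}^n\lambda^te^{iu\cdot S_t}|^2$. We claim that
$$v_n\le n_0^{1/2}n^{3/2},\qquad n_0=K|u|^{-2},\tag{10}$$
if $K$ is large. This is trivial for $n\le n_0$. For $n>n_0$ we argue by induction. Write $n=2p+g$ with $n/50\le g\le n/40$, and put $v=n_0^{1/2}p^{3/2}$.

The cross term between the first $p$ and the last $p$ summands has the form $E(Fe^{iu\cdot S(p,p+g]}G)$. Here $F$ and $G$ depend on the two sides of the gap, are bounded by $n$, and have second moments at most $v$. Truncating both at $40\sqrt v$ bounds the cross term by
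$$1600\,v\,\kappa_g(u)+v/20+Kn^2\beta(g)\le v/8.$$
Consequently
$$v_n^{1/2}\le\big(\tfrac32\,2^{-3/4}+40^{-3/4}\big)(n_0^{1/2}n^{3/2})^{1/2},$$
and the factor in brackets is less than 1. This proves (10).

With $f_{-h}=\bar f_h$, the sequence $f_h(u)$ is positive definite. So $\bar f_h(u)=\int\lambda^h\,\sigma(d\lambda)$ for a probability $\sigma$ on the circle. Integrating (10) against $\sigma$ gives
$$\sum_{|h|<n}(1-|h|/n)|f_h(u)|^2\le K|u|^{-1}n^{1/2}.$$
Replace $n$ by $2n$ and apply the Schwarz inequality. ∎

We now fix the scales. Choose $\theta\in(0,1/8)$; in case (i) require also $\gamma(2-4\theta)>d-2+\theta$. Put
$$b=[N^{1/d}],\quad R=\sqrt b,\quad r=R^{1-\theta},\quad g=[R^{2-4\theta}],$$
and let $k$ be the power of 2 with $R^{d-2+\theta}\le k<2R^{d-2+\theta}$. Note that $kb=o(N)$. Fix a coordinate vector $e$ and put $\nabla h(y)=h(y)-h(y+e)$. The norm $\|\cdot\|$ is that of $\ell^2(\mathbb Z^d)$.

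**Lemma 3.** *Let $\mathscr S$ be a sub-$\sigma$-field of the one generated by $S_{3b}$ and $O=(X_i)_{i\notin(0,3b]}$. For $b<t\le2b$ let $\nu_t$ be the conditional law of $S_t$ given $\mathscr S$. Then*
$$E\|\nu_t\|^2\prec R^{-d},\qquad\sum_tE\|\nabla\nu_t\|^2\prec b^{3/4}R^{-d}.\tag{11}$$
*If $(z_t)$ is conditionally independent of $X_1,\dots,X_{3b}$ given $\mathscr S$, then for every $\varepsilon>0$, outside an event of negligible probability,*
$$\max_y\#\{t\in(b,2b]:S_t-z_t=y\}\le N^\varepsilon.\tag{12}$$

*Proof* Let $W_t=S(b,t]$, and let $W^*$ be an independent copy of this path. Let $\mathcal B$ be the lattice ball of radius $N^\varepsilon\sqrt{3b}$ about $3bm$. For any $G\ge0$ bounded by a fixed power of $N$,
$$EG(O,S_{3b},S_b,W)\le N^{K\varepsilon}R^{-2d}\sum_{a\in\mathcal B}\sum_yEG(O,a,y,W^*)+\text{negligible}.\tag{13}$$
Indeed, by (4) we may assume $S_{3b}\in\mathcal B$. Trim $[N^\varepsilon]$ terms from both ends of $(0,b]$ and of $(2b,3b]$. Bound $G$ by its sum over the $N^{K\varepsilon}$ possible values of the discarded sums. Up to a negligible error, the two trimmed sums, $O$ and $W$ are independent. Applying (7) to the trimmed sums gives (13).

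Since $E\|\nu_t\|^2=E\nu_t(S_b+W_t)$, the first bound in (11) follows at once from (13).

For the second, put $h_t=\nabla\nu_t$ and $\Sigma=\sum_tE\|h_t\|^2$. Then $\Sigma=EV$, where $V=\sum_t(\nabla^*h_t)(S_b+W_t)$ and $\nabla^*$ is the adjoint of $\nabla$. For nonrandom $h_t$, Parseval's identity and Lemma 2 give
$$\sum_yE\Big|\sum_t(\nabla^*h_t)(y+W_t^*)\Big|^2\le K\int|u|^2\sum_{t,t'}|\hat h_t\hat h_{t'}f_{t-t'}|\,du\le Kb^{3/4}\sum_t\|h_t\|^2.$$
Let $\pi(a)=P\{S_{3b}=a\mid O\}$. By (13) and the last inequality,
$$E\{V^2\pi(S_{3b})\}\prec R^{-2d}b^{3/4}\Sigma+\text{negligible}.$$
Also $E\{\pi(S_{3b})^{-1};S_{3b}\in\mathcal B\}\le|\mathcal B|$. The Schwarz inequality now gives $\Sigma^2\prec R^{-d}b^{3/4}\Sigma+\text{negligible}$, as required.

By (13), it suffices to prove (12) for $W^*$, uniformly over nonrandom $(z_t)$. Count the tuples $t_0<\dots<t_p$, spaced at least $3N^\delta$ apart, on which $W_t^*-z_t$ is constant. Trim each increment by $[N^\delta]$ terms at both ends and apply (7). A given tuple then has probability at most
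$$\prod_{i=1}^pN^{K\delta}(t_i-t_{i-1})^{-d/2}+\text{negligible}.$$
Since $d\ge2$, the expected number of tuples is $O(b(N^{K\delta}\log N)^p)$. If (12) fails, there are at least $c_pN^{(\varepsilon-\delta)p}$ tuples. Take $\delta$ small and then $p$ large, and apply Markov's inequality. ∎

The next lemma supplies the reweighting. Its dyadic noise is adapted from the tree mechanism for private counting [15].

**Lemma 4.** *Let $\mu$ be the law of the vector $a=(a_1,\dots,a_k)$ of sums over $k$ consecutive blocks of length $3b$. There is a positive function $w_0$ on $(\mathbb Z^d)^k\times(\mathbb Z^d)^k$ such that $Q=w_0\cdot(\mu\otimes\mu)$ has both marginals equal to $\mu$, and:*

*(a) changing one coordinate of $a$ or $a'$ by $z$, $|z|\le KN$, changes $\log w_0(a,a')$ by at most $K\log N\cdot\min(|z|/r,\log^2N)$;*

*(b) $Q\{\max_j|\sum_{i\le j}(a_i-a_i')|>R\}$ is negligible;*

*(c) for $1<j<k$, the $Q$-law of $(a_{>j},a'_{<j})$ is within $O(N^{-c})$ in total variation of the product of its two marginals.*

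*Proof* For the dyadic intervals $I\subset\{1,\dots,k\}$ take independent $\zeta_I\in\mathbb Z^d$, with $P\{\zeta_I=z\}$ proportional to $\exp\{-\log^2(3+|z|/r)\}$. Put
$$Z_0=0,\qquad Z_i=\sum_{I\ni i}\zeta_I,\qquad s_i=a_i+Z_i-Z_{i-1}.$$
Let $\lambda$ and $\pi$ be the probability functions of $s-a$ and of $s$. Define
$$w_0(a,a')=\sum_s\lambda(s-a)\lambda(s-a')/\pi(s).$$
Thus, under $Q$, the vectors $a$ and $a'$ are conditionally independent copies given $s$.

Adding $z$ to the $i$-th coordinate of the noise amounts to adding $z$ to the $O(\log N)$ variables $\zeta_I$ whose intervals partition $\{i,\dots,k\}$. The function $\log^2(3+t)$ is increasing, concave and Lipschitz for $t\ge0$. So $\log\lambda$ satisfies the bound in (a), and hence so does $\log w_0$.

Outside an event of negligible probability, $\max_j|Z_j|\le R^{1-\theta/2}$. Applying this to both copies gives (b).

For (c), we first claim that $s_{\le j}$ is independent of $(a_{>j},s_{>j})$ up to an error $O(N^{-c})$. Let $J$ consist of $j$ and the left endpoints of the dyadic intervals containing $j$. Then $J\subset[1,j]$ and $|J|=O(\log N)$. We make three changes, each costing $O(N^{-c})$ in total variation.

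First, for $i\in J$ replace $a_i$ in $s_i$ by $a_i^0+\eta^{(i)}$. Here $a_i^0$ is the block sum with $[\sqrt R]$ terms trimmed from each end, and the $\eta^{(i)}$ are independent copies of $\eta_{\sqrt R}$. The bound on $\log\lambda$ permits this, conditionally on $X$ and the $\eta^{(i)}$.

Secondly, by mixing, make the following mutually independent: the individual $a_i^0$, the vector of the other coordinates left of $j$, and $a_{>j}$.

Thirdly, delete from $s_{\le j}$ the terms $\zeta_I$ with $I\ni j$. They occur only in coordinates from $J$, where they are absorbed by $a_i^0+\eta^{(i)}$ according to Lemma 1.

After these changes $s_{\le j}$ involves only the $\zeta_I$ with $\max I<j$, and $s_{>j}$ involves only the others. The claim follows. In the same way $s_{\ge j}$ is nearly independent of $(a_{<j},s_{<j})$; one uses $j$ and the coordinates $\max I+1\le k$ with $I\ni j-1$.

Now the $Q$-law of $(a_{>j},s,a'_{<j})$ is $\pi(s)P(a_{>j}\mid s)P(a'_{<j}\mid s)$. By the two claims, at a cost $O(N^{-c})$ we may condition the last two factors only on $s_{>j}$ and $s_{<j}$ respectively. We may then make these two vectors independent at a similar cost. This proves (c). ∎

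We return to the proof of Theorem 1. Put $I_i=(3b(i-1),3bi]$ and $I_i'=I_i+N$, and let
$$a_i=S(I_i),\qquad a_i'=S(I'_{i+2})\qquad(1\le i\le k).$$
The delay of two blocks is essential. Call the two intervals that carry $a$ and $a'$ the *zones*. Let $\tilde E$ refer to two independent zones. We extend $Q$ to the zones by weighting this product law with $w_0(a,a')$. Under $Q$ each zone retains its original law.

Put $w=\min(w_0,N^{2dk})$. On the support of $Q$ we have $w_0\le1/\mu(a')$, and $a'$ takes at most $N^{dk}$ values. Hence $\tilde E(w_0-w)$ is negligible. Property (a) holds for $w$ too.

Suppose $0\le\Psi\le N^{3dk}$ depends on a bounded number of intervals separated by gaps of length at least $g$. Let $E^*$ denote expectation with these intervals made independent. Then
$$|E\Psi-E^*\Psi|\le e^{-N^c}(1+E^*\Psi).\tag{14}$$
In case (ii) this follows from the definition of $\psi$. In case (i) it holds because $g^\gamma$ exceeds $k\log N$ by a power of $N$. The same estimate holds with $\tilde E$ in place of $E$. This is the only place where the size of $\gamma$ matters.

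*Step 1: a single window.* Let $3\le j\le k$ and let $t$ belong to the middle third $M_j$ of $I_j$. The window $(t,t+N]$ lies in the interval running from the beginning of $I_j$ to the end of $I_j'$. That interval carries the *inner* coordinates $(a_{>j-1},a'_{<j-1})$. All other coordinates lie outside it.

Replace the sum of the last $g$ terms of $a_{j-1}$, and the sum of the first $g$ terms of $a'_{j-1}$, by a lattice point nearest to $gm$. Let $w_j$ be the resulting value of $w$.

Fix a small $\varepsilon$. Let $\Omega_0$ be the event that the deviation in (4) occurs for no subinterval of the two zones, each enlarged by $g$ on both sides. By (a), (4) and (14),
$$w_j=w\,(1+O(R^{-\theta/2}))\ \text{ on }\Omega_0,\qquad E(w+w_j;\Omega_0^c)\le e^{K\log^3N-N^c}.\tag{15}$$
The same holds for $\tilde E$. In particular $\tilde E|w_j-w_0|=O(N^{-c})$.

Let $m_j$ be the function of the inner coordinates obtained by integrating $w_j$ over the two outer parts, taken independently. By (14), $m_j$ differs negligibly in $L^1$ from $\tilde E(w_j\mid\text{inner coordinates})$. Property (c), with index $j-1$, therefore gives
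$$\tilde E|m_j-1|=O(N^{-c}).\tag{16}$$

Put $\chi_j=\min(1,1/m_j)$, a function of $(a,a')$. By (14),
$$E(\chi_jw_j;D_t=x)=E(\min(m_j,1);D_t=x)+\text{negligible}.$$
Now $D_t$ is a function of the zones plus the sum over the stretch between them. Trim that stretch by $[N^\varepsilon]$ terms at each end and use (7), as in (13). Together with (16) this gives
$$E(1-\min(m_j,1);D_t=x)\prec N^{-d/2-c}.$$
Hence, uniformly in $j$, $t$ and $x$,
$$E(\chi_jw_j;D_t=x)=P\{S_N=x\}+O(N^{-d/2-c}).\tag{17}$$

*Step 2: occupation times.* The differences $D_t-D_{6b}$ are functions of the zones. Put
$$L_j(y)=\#\{t\in M_j:D_t-D_{6b}=y\},\qquad\Lambda=kbR^{-d}\ge R^\theta,$$
$$H=\max_y\Big|\sum_j\chi_j\nabla L_j(y)\Big|+R^{-\theta/2}\max_y\sum_jL_j(y).$$
We show that
$$E_QH=O(N^{-c}\Lambda).\tag{18}$$

Let $\mathscr G_j$ be generated by $(a,a')$ and by the parts of the zones preceding $I_j$ and $I_j'$. Since $w_0$ depends only on $(a,a')$, these two blocks are $Q$-independent given $\mathscr G_j$. Each has its original conditional law, given the block sums and the earlier terms of its own zone. So Lemma 3 applies to both.

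Let $\nu_t$ and $\nu_t'$ be the corresponding conditional laws. Up to a translation, the conditional law of $D_t-D_{6b}$ is the convolution of $\nu_t'$ with the reflection of $\nu_t$. Thus, for all $y$ simultaneously,
$$E_Q(L_j(y)\mid\mathscr G_j)\le U_j:=\sum_{t\in M_j}\|\nu_t\|\,\|\nu_t'\|,$$
$$|E_Q(\nabla L_j(y)\mid\mathscr G_j)|\le U_j':=\sum_{t\in M_j}\|\nabla\nu_t\|\,\|\nu_t'\|.$$
With $U=\sum U_j$, the bounds (11) give $E_QU\prec\Lambda$ and $E_Q\sum U_j'\prec b^{-1/8}\Lambda$.

By (12) we may truncate every $L_j(y)$ at $N^\varepsilon$, with negligible effect on expectations. The martingale
$$\mathcal M(y)=\sum_j\chi_j\{L_j(y)-E_Q(L_j(y)\mid\mathscr G_j)\}$$
then has increments at most $N^\varepsilon$ and conditional variance at most $N^\varepsilon U$. Freedman's inequality [16] gives, for $v\ge1$,
$$Q\{|\mathcal M(y)|>N^{2\varepsilon}\sqrt v,\ U\le v\}\le2e^{-cN^\varepsilon}.$$
Sum this over dyadic $v\le2kb$ and over the polynomially many possible $y$. It follows that $E_Q\max_y|\mathcal M(y)|\prec\sqrt\Lambda$. The same holds with 1 in place of $\chi_j$. Therefore
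$$E_QH\prec b^{-1/8}\Lambda+\sqrt\Lambda+R^{-\theta/2}\Lambda,$$
which proves (18).

*Step 3: conclusion.* Subtract (17) at $x+e$ from (17) at $x$, and sum over $j$ and $t$:
$$(k-2)b\,\big(P\{S_N=x\}-P\{S_N=x+e\}+O(N^{-d/2-c})\big)=E\sum_j\chi_jw_j\nabla L_j(x-D_{6b}).\tag{19}$$

By (14), (15) and (b), we may restrict the last expectation to the part of $\Omega_0$ on which all partial sums of $a_i-a_i'$ have length at most $R$. There the sum in (19) has modulus at most $KwH$. Moreover, $|D_t-D_{6b}|\le KN^\varepsilon R$ for all the times concerned. So the sum vanishes unless $|x-D_{6b}|\le KN^\varepsilon R$.

Let $B$ be the sum over the stretch between the zones, trimmed by $g$ terms at each end. On $\Omega_0$ the last inequality implies $|B-z|\le KN^\varepsilon R$, where $z$ depends only on $x$ and the zones. By (14), (7) and (18), the right side of (19) is therefore
$$\prec R^dN^{-d/2}E_QH+\text{negligible}=O(kb\,N^{-d/2-c}).$$
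Thus, for some $c_1\in(0,1/2)$ and every coordinate vector $e$,
$$\sup_x|P\{S_N=x\}-P\{S_N=x+e\}|=O(N^{-d/2-c_1}).$$
With $\rho=N^{c_1/2}$ this yields
$$\sup_x|P\{S_N=x\}-P\{S_N+\eta_\rho=x\}|=O(N^{-d/2-c_1/2}).$$
Together with (6), this proves (3). ∎

**Remark 1.** Aperiodicity holds if, with positive probability, the conditional law of $X_1$ given all the other terms has a support whose differences generate $\mathbb Z^d$.

Indeed, iterate (1) backwards and forwards, and approximate $\Phi$ by functions of finitely many coordinates. This shows that $\Phi$ is a.s. measurable both for $\mathscr F_{-\infty}^0$ and for $\mathscr F_1^\infty$. Then (1) makes $e^{iu\cdot X_1}$ a function of the other terms, which forces $u\in2\pi\mathbb Z^d$.

**Theorem 2.** *For every $d\ge3$ there are a strictly stationary sequence $\{\xi_n\}$ of uniform variables and points $0<t_1<\dots<t_d<1$ with the following properties. The mixing coefficients of $\{\xi_n\}$ satisfy*
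$$\beta(n)=O(\exp\{-(\log n)^A\})\quad\text{for every }A.\tag{20}$$
*The sequence (2) is aperiodic, $\Gamma$ is nonsingular and $Y_n\Rightarrow Y$. Nevertheless*
$$\limsup_{n\to\infty}\ n^{d/2}\max_xP\{S_n=x\}=\infty.\tag{21}$$

*Proof* We construct a sequence with four values. Let $\{\sigma_i\}$ be independent, taking the values $1,2,3$ with probabilities $\frac14,\frac14,\frac12$. Each site with $\sigma_i=3$ will carry a bit. The bits will be biased on certain long windows, in a way that is almost invisible once a gap is cut in the window.

*Step 1: windows.* Let $N_1<N_2<\cdots$ be large multiples of 4. Put $M_k=\lceil\exp\{(\log\log N_k)^2\}\rceil$ and $q_k=M_k^2$. A *$k$-window* is an interval of length $N_k$ in which each of the symbols 1 and 2 occurs exactly $N_k/4$ times.

As an interval of length $N$ slides through at most $N$ positions, its two counts have the increments of a centred planar random walk. The expected number of returns of this walk in $N$ steps is $O(\log N)$. By the strong Markov property, a given interval of length $N_k$ meets $M_k$ or more $k$-windows with probability at most
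$$KN_k\exp\{-cM_k/\log N_k\}.\tag{22}$$

Let $\delta(N)$ be the probability that 0 lies in an interval of length $N$ whose two counts are both within 1 of $N/4$. Consider the rightmost such interval. Either it is among the last $l$ positions covering 0, or the walk does not return to its value during the next $l$ steps. The latter event depends on only $2l$ symbols. For fixed $l$ and large $N$, therefore,
$$\delta(N)\le Kl/N+KP\{\text{no return in }l\text{ steps}\}.$$
By recurrence, $\delta(N)\to0$. Choose the $N_k$ so that
$$\sum_k\delta(N_k)<\tfrac14,\qquad\sum_{j>k}\delta(N_j)\le e^{-N_k},\qquad N_k\le\log N_{k+1}.$$

Call a site *$k$-free* if its symbol is 3 and it lies in no $j$-window with $j<k$. This event has probability at least $1/4$ and depends only on symbols within distance $N_{k-1}$. Hoeffding's inequality for finitely dependent variables gives
$$P\{I\text{ contains fewer than }|I|/8\ \ k\text{-free sites}\}\le Ke^{-c|I|/N_{k-1}}.\tag{23}$$

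*Step 2: selection and bits.* Call a $k$-window *admissible* if it meets fewer than $M_k$ other $k$-windows. The intersection graph of admissible $k$-windows a.s. has finite components, since uncovered sites occur infinitely often in both directions.

We use Shearer's measure [17]. In a finite graph with degrees less than $M$, there is a random independent set that contains each given independent set $F$ with probability exactly $(3M)^{-|F|}$. These probabilities determine its law.

Given $\{\sigma_i\}$, apply this independently in all components and at all levels. We obtain *selected* windows. Those of one level are disjoint, and
$$P\{\text{all windows of }F\text{ are selected}\mid\sigma\}=(3M_k)^{-|F|}\tag{24}$$
for every finite family $F$ of disjoint admissible $k$-windows.

Let $V_k$ be the de la Vallée Poussin kernel on $\mathbb Z$ whose Fourier transform equals 1 for $|u|\le1/q_k$, vanishes for $|u|\ge2/q_k$, and is linear in between. Put $h_k=q_k(I_{\{0\}}-V_k)$. Then $h_k\ge-1/2$, $h_k(0)\ge q_k/2$ and $\sum|h_k|\le4q_k$. If $B_n$ is a sum of $n$ fair bits, then for every integer $z$
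$$|Eh_k(z+B_n)|\le q_ke^{-n/(8q_k^2)},\qquad E|h_k(z+B_n)|\le Kq_k/\sqrt n.\tag{25}$$

A bit is *owned* by the selected window of lowest level that contains it. Bits without an owner are independent and fair. The others are generated level by level. For a selected $k$-window $I$, the bits of $I$ that it does not own have already been generated. Given these, its own bits receive a density proportional to
$$1+h_k(B(I)-x_k)$$
with respect to fair bits. Here $B(I)$ is the sum of all the bits in $I$, and the integer $x_k$ is chosen in the next step. The resulting four-valued sequence is stationary.

*Step 3: large atoms.* Let $N=N_k$ with $k$ large, and $I=(0,N]$. Let $\mathcal E$ be the event that $I$ is a selected $k$-window with at least $N/8$ $k$-free sites. By Stirling's formula and (22)–(24), $P(\mathcal E)\ge c/(M_kN)$.

Let $B^0$ be the bit sum over $I$ when only the levels below $k$ are used. By (24), that construction is $KN_{k-1}$-dependent. Hence $|B^0-EB^0|\le\sqrt N\log^2N$ outside an event of probability $O(N^{-3})$. We can therefore choose $x_k$ so that
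$$P\{\mathcal E,\ B^0=x_k\}\ge cM_k^{-1}N^{-3/2}\log^{-2}N.$$
For the finitely many smaller $k$ put $x_k=0$.

On $\mathcal E$ the normalizing constant of the density is at most 2, by (25). So level $k$ multiplies this probability by at least $q_k/4$. Thus the counts of the symbols 1 and 2 and of the unit bits in $I$ equal $(N/4,N/4,x_k)$ with probability at least
$$cM_kN^{-3/2}\log^{-2}N.\tag{26}$$
Note that $M_k/\log^2N_k\to\infty$.

*Step 4: mixing.* Let $g$ be a large multiple of 30, and choose $k$ with $N_{k-1}^2\le g<N_k^2$. Put $G=(0,g]$. Call a quantity *small* if it is $O(\exp\{-(\log g)^A\})$ for every $A$. By (22), (23) and the choice of the $N_j$, the following hold outside an event of small probability:

(α) no window of level above $k$ comes within $N_k$ of $G$;

(β) every $k$-window within $N_k$ of $G$ is admissible;

(γ) at least one eighth of the sites are $k$-free in $(0,g/6]$, in $(5g/6,g]$, and in every interval of length $N_k$ containing either of them.

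Consider also a *split* construction. It is the same construction, except that only windows contained in $(-\infty,g/3]$ or in $(2g/3,\infty)$ are taken into account, also when admissibility is decided. In it, the two sides of $G$ are independent.

Fix symbols satisfying (α)–(γ). In both constructions, erase the selected $k$-windows meeting $(g/6,5g/6]$ before generating the bits. We show that erasing has a small effect on the bits outside $G$, and that afterwards the two constructions give them the same law.

By (α), the own bits of an erased window lie in no other selected window. So erasing merely makes them fair. At most two erased windows extend outside $G$, and each of these contains $(0,g/6]$ or $(5g/6,g]$.

If $g\ge q_k^3$, integrate out their own bits in $G$. By (γ) and the first bound in (25), the effect in total variation is $O(ge^{-cg^{1/3}})$. If $g<q_k^3$, the second bound in (25) shows that the effect is $O(N_k^{-1/4})$. This is small, because then $\log N_k\ge\exp(c\sqrt{\log g})$.

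After erasing, a bit to the left of $G$ is generated from its owner and, recursively, from overlapping windows of strictly lower levels. No remaining selected window of level at least $k$ meets $(g/6,5g/6]$, and $N_1+\dots+N_{k-1}\le2\sqrt g$. So only windows in $(-\infty,g/5]$ are involved. Likewise only windows in $(4g/5,\infty)$ are involved on the right.

These windows have the same admissibility in both constructions. For levels below $k$ this holds because of their length. For level $k$ it follows from (β), and for higher levels from (α). By (24), their selections have the same joint law, and hence so do the bits outside $G$.

Thus the law of the sequence outside $G$ is at a small distance from a product of a left law and a right law. This proves (20) for the four-valued sequence.

*Step 5: conclusion.* With probability at least $3/4$, the symbols other than $\sigma_1$ are such that site 1 lies in no window, whatever the value of $\sigma_1$. On this event the value at site 1 is conditionally uniform on the four possibilities, given all the other values. Remark 1 gives aperiodicity, and $\Gamma$ is then nonsingular as before.

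If $d>3$, split the symbol 1 into $d-2$ values by independent uniform choices. Aperiodicity and (20) persist. The multinomial law contributes a factor at least $cN^{-(d-3)/2}$ to (26).

Finally divide $[0,1]$ into $d+1$ intervals whose lengths are the probabilities of the $d+1$ values. Draw the $\xi_n$ independently and uniformly from the corresponding intervals, and let $t_1,\dots,t_d$ be the division points. The mixing coefficients do not increase. The cell frequencies correspond one to one to the values of $S_n$, so (21) follows from (26). The convergence $Y_n\Rightarrow Y$ follows from (20) and [4]. ∎

**Remark 2.** The two theorems do not determine the exact critical rate. For $d=3$ it lies between the rates in (20) and the rates $e^{-n^\gamma}$ with $\gamma>1/2$. We have not settled whether exponential $\beta$-mixing suffices for $d\ge4$, nor whether some polynomial rate suffices for $d=2$.
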